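\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Cut}{\texttt{Cut}}

\begin{document}
\title{Linear Optimization from Comparisons:\\ Hardness and a Quasi-Polynomial Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear optimization when the cost vector is hidden and the only feedback is which of two feasible actions is cheaper. For subsets of $\{0,1\}^d$, polynomially many comparisons are known to suffice, but efficient algorithms were known only for particular families. We settle whether every family that is easy to optimize with known costs is also easy to optimize from comparisons. It is not. Given an exact optimization oracle, $2^{d^{\Omega(1)}}$ queries can be necessary, and $d^{\Omega(\ln d/\ln\ln d)}$ can be necessary even for costs in $\{1,\dots,d\}$. Under standard complexity assumptions, the separation also holds for an explicit family. We then show that, for polynomially bounded integer costs, quasi-polynomial time is always enough: one algorithm solves every family in time $d^{O(\ln^2 d)}$. It adapts inverse exploration, a principle from contextual inverse optimization, to a setting with no expert.
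\end{abstract}

\section{Introduction}

Algorithms for linear optimization usually receive either the cost vector or a way to evaluate the cost of an action. In many applications neither is available. A dispatcher can say which of two schedules she prefers without being able to price either one. A consumer can choose between two product designs without knowing how much each feature is worth to him. In both cases the alternatives must be feasible, since a preference between schedules that cannot be run means little.

To formalize this, consider a set of feasible actions $\X\subset\mathbb R^d$ and an unknown cost vector $c^\star$. The decision-maker may submit two actions and learn which has the lower cost. \citet{CA25} show that $\widetilde O(d^2)$ comparisons determine an optimal action for every $\X\subseteq\{0,1\}^d$, if computation is free. They ask when this can be done efficiently, and give algorithms for several classical families. Their results leave open the most natural general answer:
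\begin{quote}
\emph{If every known linear cost can be minimized over $\X$ in polynomial time, can a hidden one be minimized in polynomial time from comparisons?}
\end{quote}

Two neighboring forms of feedback suggest that it can. If costs can be evaluated, it suffices to evaluate an affine basis of $\X$. If costs are never observed but an expert reveals the optimal action after each decision, \citet{BFL21} obtain logarithmic regret in polynomial time. Their principle, \emph{inverse exploration}, is to enclose the plausible costs in an ellipsoidal set, act through a proxy cost, and update only along directions in which the set is wide. Nature must then either concede low regret or supply a useful cut. We ask how far this principle goes when there is no expert.

\subsection{Main contributions}

Our first result answers the question in the negative (Theorem~\ref{thm:lower}). We construct subsets of $\{0,1\}^d$ on which an algorithm with an exact optimization oracle needs $2^{d^{\Omega(1)}}$ queries. Small costs do not remove the obstruction: $d^{\Omega(\ln d/\ln\ln d)}$ queries are needed for costs in $\{1,\dots,d\}$. The same construction gives an explicit family for which optimization with known costs takes polynomial time, while optimization from comparisons is NP-hard.

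Our second result is an algorithm for every compact action set (Theorem~\ref{thm:upper}). It reaches normalized regret $\epsilon$ in time
\[
\exp\bigl(O(\ln(1/\epsilon)\ln^2(d/\epsilon))\bigr),
\]
using $\mathrm{poly}(d/\epsilon)$ comparisons. For binary actions and polynomially bounded integer costs, it finds an exact optimum in time $d^{O(\ln^2d)}$. To our knowledge, no subexponential algorithm was known in this generality. Together, the two results show that the oracle complexity for such costs is quasi-polynomial:
\[
d^{\Omega(\ln d/\ln\ln d)}\ \le\ \text{number of queries}\ \le\ d^{O(\ln^2 d)}.
\]

The algorithm makes the optimization oracle play the part of the expert. It looks for proxy costs under which the oracle must return something new, and we show that a long run of new actions always contains a useful cut. The main difficulty is to find these proxies. Our starting point is that the true costs of a sorted list form a monotone sequence. Such a sequence can be guessed coarsely with few bits, and the remaining error can be masked by a small Gaussian perturbation.

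\medskip\noindent\textbf{Structure of the paper.} After reviewing related work, we state the model in Section~\ref{sec:form}. Section~\ref{sec:lower} contains the lower bounds, Section~\ref{sec:upper} the algorithm, and Section~\ref{sec:conc} the remaining questions. All proofs are in Appendix~\ref{app}.

\subsection{Related Literature}

The closest work is \citet{CA25}. Their bound on the number of comparisons builds on the inference dimension of \citet{KLMZ17} and \citet{KLM19}. They use an ellipsoid method in cost space to reduce optimization to certifying optimality by comparisons. They also give a subspace-learning method for bounded integer costs, which they implement efficiently for linear matroids. Their polynomial-time applications include matroid bases, matroid intersection and minimum cuts in simple graphs. These algorithms use the structure of the family, whereas ours uses only its optimization oracle. In marketing, \citet{THS04} and \citet{SV19} select comparisons by polyhedral and ellipsoidal methods in order to estimate a consumer's preferences.

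In online inverse optimization, the regret bound of \citet{BFL21} has been sharpened by \citet{Gol21} and, most recently, by \citet{Sak26} and \citet{Gup26}. There the expert provides an improving action whenever one exists. In our setting, finding one is the entire difficulty. From \citet{BFL21} we take proxy costs, the alternative between low regret and a cut along a difference of actions, and shallow cuts made only in wide directions. The last device appears earlier in \citet{CLP20}.

Several other ingredients are borrowed. Our counting argument on a sorted list is in the spirit of \citet{KLMZ17}. The covariance of our perturbation comes from the binary-tree mechanism of differential privacy \citep{DNPR10,CSS11}. Using a random perturbation to obtain optimism is familiar from Thompson sampling \citep{AL17}. The lower bound uses the binary search tree for thresholds, as in \citet{Lit88}.

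\section{Problem formulation}\label{sec:form}

Let $\X\subset\mathbb R^d$ be nonempty and compact, with $d\ge2$. The decision-maker can make two kinds of queries. A \emph{forward query} submits any $c\in\mathbb R^d$ and returns an action
\[
\psi(c)\in\arg\min_{x\in\X}c'x ,
\]
with ties broken arbitrarily. We call such a vector $c$ a \emph{proxy cost}. A \emph{comparison} submits $x,y\in\X$ and returns the sign, in $\{-,0,+\}$, of ${c^\star}'(x-y)$. Submitting an infeasible action counts as a failure. The \emph{regret} of an action $x$ is ${c^\star}'(x-x^\star)$, where $x^\star$ minimizes the true cost over $\X$.

In the \emph{combinatorial setting}, $\X\subseteq\{0,1\}^d$, the entries of $c^\star$ are integers bounded in absolute value by a known $B$, and the goal is zero regret. In the \emph{normalized setting}, $\X$ has Euclidean diameter at most $1$, $\|c^\star\|\le1$, and the goal is regret at most $\epsilon\in(0,1/2]$.

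\medskip\noindent\textbf{Remark on the model.} The running time of our algorithm counts queries, real arithmetic operations including square roots, and uniform and Gaussian random draws. The query lower bounds hold with unlimited computation. The conditional lower bounds concern Turing machines.

\section{The Limits of Comparisons}\label{sec:lower}

We hide one good action among decoys. The order of the decoys will say nothing about the good action, and the forward oracle will return it only if the proxy cost already encodes it. We first achieve this with integer vectors (Lemma~\ref{lem:labels}) and then pass to binary actions (Lemma~\ref{lem:lift}).

\subsection{Hiding a Secret from the Order}

Fix positive integers $k,\ell$, and put $m=2^\ell$, $K=k\ell$ and $\rho=8K$. A \emph{secret} is a vector $\sigma\in\{0,\dots,m-1\}^k$, which we also view as a string of $K$ bits. Coordinates are indexed by pairs $(a,s)$, where $s\in\{0,\dots,2k-1\}$ and either $a=0$ or $a=(j,i)$ with $1\le j\le k$, $1\le i<m$. There are $D=2k(1+k(m-1))$ of them. Define $w^\sigma_{a,s}=\rho^sv_a$, where
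\[
v_0=\rho m,\qquad
v_{(j,i)}=\begin{cases}m+i&\text{if } i\le\sigma_j,\\ \rho m-2m+i&\text{if } i>\sigma_j.\end{cases}
\]
The sequence $v_{(j,\cdot)}$ increases for every secret. Only the position of its jump depends on $\sigma_j$.

Let $e_{a,s}$ be the canonical basis vectors. The set $\Y$ of \emph{decoy labels} consists of $0$ and all vectors
\begin{equation}\label{eq:decoys}
\pm\rho\,(e_{a,s+1}-\rho e_{a,s})\ \ (s\le 2k-2),\qquad \rho\,e_{(j,i),2j-2},\qquad \rho\,(e_{0,2j-1}-e_{(j,i),2j-1}).
\end{equation}
Binary search identifies $\sigma_j$ through $\ell$ tests of the form ``is $i\le\sigma_j$?'' Each secret thus determines $K$ tests. Given $w\in\mathbb R^D$, the \emph{slack} of such a test is $w_{(j,i),0}$ if the answer is yes, and $w_{0,0}-w_{(j,i),0}$ otherwise. Define $y^\sigma\in\mathbb Z^D$ by requiring, for all $w$,
\begin{equation}\label{eq:needle}
w'y^\sigma=4\cdot(\text{sum of the slacks of the $K$ tests of }\sigma)-w_{0,0}.
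\end{equation}
The entries of $y^\sigma$ and of all decoy labels are at most $U=\rho^2$ in absolute value.

\begin{lemma}[Hidden labels]\label{lem:labels}
\emph{(i)} The order of $\Y$ under $w^\sigma$, including ties, does not depend on $\sigma$. Moreover, ${w^\sigma}'y^\sigma<0=\min_{y\in\Y}{w^\sigma}'y$.

\emph{(ii)} From any $w\in\mathbb R^D$ one can compute in polynomial time a secret $\hat\sigma(w)$ such that $w'y^\sigma\ge\min_{y\in\Y}w'y$ for all $\sigma\ne\hat\sigma(w)$.
\end{lemma}

\subsection{Binary Actions}

Writing these vectors in unary is not enough, because a proxy cost may price the copies of a coordinate differently. We choose an encoding in which this helps only if the prices spell out the secret.

Let $R=(2D+4)U$, $M=KR$ and $d=2MD$. Split $x\in\{0,1\}^d$ into $D$ blocks of length $2M$. Its \emph{label} $\lambda(x)\in\mathbb Z^D$ records the number of ones in each block, minus $M$. We call $x$ a \emph{decoy} if $\lambda(x)\in\Y$.

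The \emph{codeword} of $\sigma$ replaces each of its $K$ bits $b$ by $R$ copies of $b$ followed by $R$ copies of $1-b$. It has length $2M$ and contains $M$ ones. To form $x^\sigma$, place this codeword in every block $\alpha$. Then flip its first $y^\sigma_\alpha$ zeros if $y^\sigma_\alpha>0$, or its first $|y^\sigma_\alpha|$ ones if $y^\sigma_\alpha<0$. Thus $\lambda(x^\sigma)=y^\sigma$.

\begin{lemma}[Two candidates per proxy]\label{lem:lift}
From any $c\in\mathbb R^d$ one can compute in polynomial time a cheapest decoy and two secrets such that, for every other secret $\sigma$, the action $x^\sigma$ costs at least as much as that decoy.
\end{lemma}

\subsection{The Lower Bounds}

For a set $S$ of secrets, let $\X_S$ consist of the decoys and the actions $x^\sigma$ with $\sigma\in S$. Taking $S$ to be a random singleton gives the first part of the next theorem. Taking it to be the set of satisfying assignments of a formula gives the second.

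\begin{theorem}[Insufficiency of the forward oracle]\label{thm:lower}
Consider randomized algorithms for the combinatorial setting that succeed with probability at least $2/3$.
\begin{enumerate}
\item[(i)] For infinitely many $d$, costs in $\{1,\dots,2^d\}$ require $2^{\Omega(d^{1/7})}$ queries in the worst case. For infinitely many $d$, costs in $\{1,\dots,d\}$ require $d^{\Omega(\ln d/\ln\ln d)}$ queries.
\item[(ii)] There is an explicitly described family of action sets, with polynomial-time membership and forward problems, that has the following properties. If it can be solved from comparisons in polynomial time for costs in $\{1,\dots,2^d\}$, then $\mathrm{NP}=\mathrm{RP}$. If it can be solved in time $d^{o(\ln d/\ln\ln d)}$ for costs in $\{1,\dots,d\}$, then 3-SAT on $v$ variables can be solved in randomized time $2^{o(v)}$.
\end{enumerate}
\end{theorem}

The last conclusion would contradict the randomized form of the Exponential Time Hypothesis \citep{IP01}. The construction hides about $\ln d$ bits at each scale of cost. We show next that, on any instance, guessing polylogarithmically many bits per scale is enough to make progress.

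\section{Inverse Exploration without an Expert}\label{sec:upper}

We now work in the normalized setting. We identify the comparisons that shrink the knowledge set (Lemma~\ref{lem:cuts}), show that certain proxy costs force such comparisons to appear (Lemma~\ref{lem:list}), and explain how to sample those proxies (Lemma~\ref{lem:sample}). The parameters are
\begin{gather*}
N=\lceil37d^{3/2}/\epsilon\rceil,\qquad L=\lceil\log_2(N+1)\rceil,\qquad J=\lceil2L\ln(3/\epsilon)\rceil,\\
\eta=\frac{\epsilon}{8\sqrt d},\qquad r=\frac{\epsilon}{2LN},\qquad I=\lceil8d(d+1)\ln(2/r)\rceil .
\end{gather*}

\subsection{Informative Pairs}

For a positive-definite matrix $W$, write $\|z\|_W=\sqrt{z'Wz}$. The knowledge set is an ellipsoid $E=\{c:\|c-\hat c\|_{W^{-1}}\le1\}$, initially the ball of radius $2$ around the origin. We call $E$ \emph{valid} if it contains the ball of radius $r$ around $c^\star$ and its volume is at most the initial one.

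We use the standard shallow-cut update \citep{BGT81}. For $\delta\ne0$, it computes in $O(d^2)$ operations an ellipsoid $\Cut(E,\delta)$ that contains
\begin{equation}\label{eq:cut}
\{c\in E:\ \delta'(c-\hat c)\ge-\|\delta\|_W/(2d)\},
\end{equation}
and it multiplies the volume by
\begin{equation}\label{eq:vol}
\Bigl(1+\frac{3}{4(d^2-1)}\Bigr)^{(d-1)/2}\Bigl(1-\frac1{2(d+1)}\Bigr)\le e^{-1/(8(d+1))}.
\end{equation}

\begin{definition}[Informative pair]
Two actions with difference $\delta$ form an \emph{informative pair} if $\|\delta\|_W\ge\eta$ and $|\hat c'\delta|\le\|\delta\|_W/(4d)$.
\end{definition}

For such a pair, the knowledge set is wide along $\delta$ and its center is nearly indifferent. Either outcome of the comparison is therefore useful.

\begin{lemma}[Knowledge set updates]\label{lem:cuts}
Let $E$ be valid. Suppose either that $\delta$ is the difference of an informative pair, oriented so that ${c^\star}'\delta\ge0$, or that $\|\hat c\|>2$ and $\delta=-\hat c$. Then $\Cut(E,\delta)$ is valid. Any sequence of cuts through valid ellipsoids has length at most $I$.
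\end{lemma}

\subsection{Challengers}

We keep a list $y_1,\dots,y_n$ of actions, sorted by nondecreasing true cost. The action $y_1$ is the incumbent. An arbitrary proxy cost may simply lead the oracle back to this list, so we restrict the proxies we use.

\begin{definition}[Admissible proxies and challengers]
A proxy cost $c$ is \emph{admissible} if
\[
\|c-\hat c\|_{W^{-1}}\le2\sqrt d\qquad\text{and}\qquad c'(y_i-y_1)\ge-\epsilon/2\quad\text{for all }i.
\]
An action $x$ is a \emph{challenger} if $c'(x-y_1)<-\epsilon$ for some admissible $c$.
\end{definition}

A challenger may well be worse than the incumbent. Its value is that nature cannot keep supplying challengers while withholding information.

\begin{lemma}[Inverse exploration]\label{lem:list}
Fix $E$ with $\|\hat c\|\le2$. Suppose a list is built from a single action by repeatedly inserting a challenger. If it contains no informative pair, its length is at most $N$.
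\end{lemma}

\subsection{Sampling Proxy Costs}

If the incumbent has regret above $\epsilon$, then $x^\star$ is a challenger, because $c^\star$ is admissible. A small symmetric perturbation of $c^\star$ would also expose a challenger with constant probability. The following procedure imitates such a perturbation without knowing $c^\star$.

\medskip\noindent\textbf{Algorithm 1:} \texttt{SampleProxy}$(E;y_1,\dots,y_n)$.
\begin{enumerate}
\item \emph{Guess the cost levels.} Draw $J-1$ independent uniform integers from $\{0,\dots,n\}$. Let $t_i$ be the number of draws smaller than $i$, and set $a_i=(\epsilon/2)(1+1/L)^{t_i}$. A \emph{run} is a maximal interval of indices on which $t_i$ is constant. Set
\[
(z_i,b_i)=\begin{cases}\bigl((y_i-y_1)/a_i,\ 1-\epsilon/(2a_i)\bigr)&\text{if $i$ is first in its run},\\[2pt]
\bigl((y_i-y_{i-1})/a_i,\ 0\bigr)&\text{otherwise}.\end{cases}
\]
\item \emph{Fit the guess.} Run the ellipsoid method from a copy of $E$, for at most $I$ cuts, to find a point $c_0$ of
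\[
\mathcal K=\Bigl\{c\in E:\ \sum_{i\in P}|c'z_i-b_i|\le 2/L\ \text{ for every run }P\Bigr\}.
\]
If none is found, return nothing.
\item \emph{Perturb.} Number the indices of each run from $1$. Its \emph{dyadic intervals} are the sets $\{(u-1)2^s+1,\dots,u2^s\}$ that it contains, for integers $u\ge1$ and $s\ge0$. With $Q$ ranging over the dyadic intervals of all runs, set
\[
z_Q=\sum_{i\in Q}z_i,\qquad H=W^{-1}+\sum_Qz_Qz_Q'.
\]
Draw $c\sim\mathcal N\bigl(c_0,H^{-1}/(4L^2)\bigr)$. Return $c$ if it is admissible, and nothing otherwise.
\end{enumerate}

The matrix $H$ serves two purposes. Each prefix of a run is a union of few dyadic intervals, so the noise changes the cost of every listed action only slightly. Each index lies in few dyadic intervals, so the noise still masks an error of small total variation.

\begin{lemma}[Optimism]\label{lem:sample}
Let $E$ be valid, let $n\le N$, and fix $v\in\mathbb R^d$. The procedure \emph{\texttt{SampleProxy}} uses $\mathrm{poly}(d/\epsilon)$ operations. With probability at least $p=e^{-50JL}$, it returns an admissible $c$ with $c'v\le{c^\star}'v$.
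\end{lemma}

\subsection{The Algorithm}

We can now assemble the parts. Let $T=\lceil p^{-1}\ln(100N(I+1))\rceil$.

\medskip\noindent\textbf{Algorithm 2:} \texttt{Challengers}. Start with the initial ellipsoid and the list $(\psi(0))$.
\begin{enumerate}
\item While $\|\hat c\|>2$, replace $E$ by $\Cut(E,-\hat c)$. Delete every action but the incumbent from the list.
\item Call \texttt{SampleProxy} up to $T$ times, querying $x=\psi(c)$ for each returned $c$. Stop at the first one with $c'(x-y_1)<-\epsilon$. If there is none, output $y_1$ and halt.
\item Insert $x$ into the list by binary search. If some $y_i,y_j$ with $i<j$ form an informative pair, replace $E$ by $\Cut(E,y_j-y_i)$ and go to 1. Otherwise go to 2.
\end{enumerate}

\begin{theorem}[Optimization from comparisons]\label{thm:upper}
In the normalized setting, \emph{\texttt{Challengers}} outputs an action with regret at most $\epsilon$ with probability at least $0.99$. It makes $O(d^{7/2}\epsilon^{-1}\ln^2(d/\epsilon))$ comparisons and runs in time
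\[
\exp\bigl(O(\ln(1/\epsilon)\ln^2(d/\epsilon))\bigr).
\]
In the combinatorial setting, it finds an optimal action with the same probability in time $\exp(O(\ln^3(dB)))$.
\end{theorem}

The theorem needs no convexity, exchange property or inequality description of $\X$. It applies, for example, to stable sets in perfect graphs and to perfect matchings in general graphs. By Theorem~\ref{thm:lower}, no algorithm of this generality can run in time polynomial in $d$ and $B$.

\section{Conclusion and further directions}\label{sec:conc}

A tractable forward problem does not make optimization from comparisons tractable. For polynomially bounded integer costs, however, the loss is quasi-polynomial on every family, and a quasi-polynomial loss is unavoidable on some.

We have not determined the exact exponent. The logarithm of the query complexity lies between $\Omega(\ln^2d/\ln\ln d)$ and $O(\ln^3d)$. Also, our proxies may have negative entries. Theorem~\ref{thm:upper} therefore gives no efficient algorithm for problems such as weighted minimum cut, whose forward problem is tractable for nonnegative costs but hard for signed ones. Finally, our hard family was built for the purpose, and it would be interesting to find a classical family that is hard.

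\appendix
\section{Appendix: Proofs}\label{app}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:labels}}]
(i) Under $w^\sigma$, labels of the first type in \eqref{eq:decoys} have cost $0$. Both $v_{(j,i)}$ and $v_0-v_{(j,i)}$ lie in $(m,\rho m)$. Hence, for fixed $j$, the costs of the second type lie in $(m\rho^{2j-1},m\rho^{2j})$ and strictly increase with $i$. Those of the third type lie in $(m\rho^{2j},m\rho^{2j+1})$ and strictly decrease with $i$. These $2k$ intervals are disjoint, so the order does not depend on $\sigma$, and the minimum is $0$. Every test of $\sigma$ has slack less than $2m$ under $w^\sigma$. Therefore ${w^\sigma}'y^\sigma<8Km-\rho m=0$.

(ii) Let $\tau=-\min_{y\in\Y}w'y\ge0$. The first type of label gives $|w_{a,s+1}-\rho w_{a,s}|\le\tau/\rho$. Since $\rho\ge8$, telescoping yields
\[
|\rho^{-s}w_{a,s}-w_{a,0}|\le\frac\tau\rho\sum_{u\ge1}\rho^{-u}\le\frac{\tau}{7\rho}.
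\]
The other two types give $w_{(j,i),2j-2}\ge-\tau/\rho$ and $w_{0,2j-1}-w_{(j,i),2j-1}\ge-\tau/\rho$. With $\nu=2\tau/\rho$, it follows that
\[
w_{(j,i),0}\ge-\nu,\qquad w_{0,0}-w_{(j,i),0}\ge-\nu .
\]
Thus every slack is at least $-\nu$, and $w_{0,0}\ge-2\nu$.

Define $\hat\sigma(w)$ by running the $k$ binary searches and answering yes to test $(j,i)$ exactly when $w_{(j,i),0}<w_{0,0}/2$. Suppose $\sigma_j\ne\hat\sigma_j(w)$. The first test on which the two searches disagree is a test of $\sigma$, and its slack is at least $w_{0,0}/2$. By \eqref{eq:needle},
\[
w'y^\sigma\ge2w_{0,0}-4(K-1)\nu-w_{0,0}\ge-4K\nu=-\tau.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:lift}}]
We split the cost of an action into a part determined by its label and a penalty. We then show that $x^\sigma$ either pays a large penalty or can be decoded from $c$.

\textbf{Step 1.} Rank the positions of each block $\alpha$ by cost, and let $w_\alpha$ be the cost at rank $M$. Let $x^\circ$ select the $M$ lowest ranks in every block. Writing $\alpha(q)$ for the block of position $q$, every $x\in\{0,1\}^d$ satisfies
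\begin{equation}\label{eq:split}
c'x=c'x^\circ+w'\lambda(x)+\mathrm{pen}(x),\qquad \mathrm{pen}(x)=\sum_{q:\,x_q\ne x^\circ_q}|c_q-w_{\alpha(q)}|.
\end{equation}
A cheapest action with label $y$ selects the $M+y_\alpha$ lowest ranks in each block $\alpha$. Since $|\Y|=O(D)$, a cheapest decoy can be found in polynomial time.

Call the ranks $M-U+1,\dots,M+U$ \emph{central}. Let $\mu$ be the largest value of $|c_q-w_{\alpha(q)}|$ over central positions of all blocks, and let $\alpha^*$ be a block attaining it. Any decoy label can be realized by changing at most $U$ central positions in each block of $x^\circ$. The cheapest decoy therefore costs at most
\begin{equation}\label{eq:best}
c'x^\circ+\min_{y\in\Y}w'y+DU\mu .
\end{equation}

\textbf{Step 2.} Fix $\sigma$, and let $h$ be the number of positions of block $\alpha^*$ at which $x^\sigma$ and $x^\circ$ differ.

Suppose $h\ge(2D+3)U$. The numbers of differences in the lower and upper halves of the ranking differ by $|y^\sigma_{\alpha^*}|\le U$. Each half thus contains at least $(D+1)U$ differences, of which at least $DU$ are not central. In a half where $\mu$ is attained, every noncentral position has $|c_q-w_{\alpha^*}|\ge\mu$. Hence $\mathrm{pen}(x^\sigma)\ge DU\mu$. By \eqref{eq:split}, \eqref{eq:best} and Lemma~\ref{lem:labels}(ii), $x^\sigma$ can be cheaper than all decoys only if $\sigma=\hat\sigma(w)$. This is the first candidate.

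Suppose instead $h<(2D+3)U$. Then block $\alpha^*$ of $x^\circ$ differs from the codeword of $\sigma$ in fewer than $(2D+4)U=R$ positions. Each bit of $\sigma$ is represented by $2R$ positions, so majority decoding of this block returns $\sigma$. The decoded string depends only on $c$, and is the second candidate.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Let $c^\sigma$ assign the cost $w^\sigma_\alpha$ to every position of block $\alpha$. Its entries are positive integers bounded by $B=m\rho^{2k}$. For all $x,\tilde x$,
\[
{c^\sigma}'(x-\tilde x)={w^\sigma}'(\lambda(x)-\lambda(\tilde x)).
\]
By Lemma~\ref{lem:labels}(i), comparisons between decoys do not depend on $\sigma$, and $x^\sigma$ is strictly cheaper than every decoy under $c^\sigma$.

\textbf{Step 1: parameters.} We have $d=\Theta(K^3k^4m^2)$ and $d\ge m^2$. We use two choices.
\begin{enumerate}
\item[(a)] If $\ell=1$, then $K=k=\Theta(d^{1/7})$ and $B=2(8k)^{2k}\le2^d$.
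\item[(b)] If $\ell$ is large and $k=\lfloor\ell/(6\log_2\ell)\rfloor$, then $\rho\le\ell^3$ and $\rho^{2k}\le m$, so $B\le d$. Also $\ln d=\Theta(\ell)$ and $K=\Theta(\ln^2d/\ln\ln d)$.
\end{enumerate}

\textbf{Step 2: queries.} Draw $\sigma$ uniformly and take the instance $(\X_{\{\sigma\}},c^\sigma)$. The forward oracle returns the decoy of Lemma~\ref{lem:lift} unless $x^\sigma$ is strictly cheaper.

Fix the random choices of an algorithm that makes at most $q$ queries. Consider a reference execution, truncated at $q$ queries, in which every forward query returns that decoy and comparisons between decoys receive their common answers. Stop it if it submits a non-decoy for comparison. Mark the two candidates of each forward query, and every secret whose action is submitted or output. At most $2q+1$ secrets are marked, and the marked set does not depend on $\sigma$.

If $\sigma$ is unmarked, the true execution follows the reference one. It then submits an infeasible action or outputs something other than $x^\sigma$, so it fails. The success probability is therefore at most $(2q+1)2^{-K}$, which forces $q=\Omega(2^K)$. Choices (a) and (b) give part (i).

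\textbf{Step 3: an explicit family.} An instance consists of $k$, $\ell$, the dimension $d$ in unary, and a 3-CNF formula $\varphi$ on $K$ variables without repeated clauses. Its size is polynomial in $d$. The action set is $\X_S$, where $S$ is the set of satisfying assignments of $\varphi$. Membership is decided by computing the label and, for a non-decoy, decoding $\sigma$ by majority and checking that the action is $x^\sigma$ and that $\sigma\in S$. The forward problem is solved by Lemma~\ref{lem:lift}, after testing $\varphi$ on the two candidates. Both take polynomial time.

Suppose an algorithm solves this family from comparisons in time $t(d)$. Simulate it for $t(d)$ steps, giving comparisons between decoys their common answers. Stop when it first submits or outputs a non-decoy, and declare $\varphi$ satisfiable exactly if that action is feasible. In all other cases, declare $\varphi$ unsatisfiable.

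An unsatisfiable formula is never accepted. If $\sigma$ satisfies $\varphi$, the simulation agrees with the execution on $c^\sigma$ until it stops. With probability at least $2/3$, that execution submits only feasible actions and outputs a non-decoy, so $\varphi$ is accepted. Thus 3-SAT on $K$ variables is decided with one-sided error in time $\mathrm{poly}(d,t(d))$.

With choice (a) and polynomial $t$, this gives $\mathrm{NP}=\mathrm{RP}$. With choice (b), a formula on $v$ variables can be padded to $K=O(v)$ variables, and $t(d)=d^{o(\ln d/\ln\ln d)}$ gives total time $2^{o(v)}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cuts}}]
Let $\|c-c^\star\|\le r$. For an informative pair, we have $\|\delta\|\le1$ and $r\le\eta/(4d)\le\|\delta\|_W/(4d)$. Hence
\[
\delta'(c-\hat c)\ge{c^\star}'\delta-r-|\hat c'\delta|\ge-\|\delta\|_W/(2d).
\]
If instead $\delta=-\hat c$ and $\|\hat c\|>2$, then $\delta'(c-\hat c)\ge\|\hat c\|(\|\hat c\|-\|c\|)\ge0$. In both cases $c$ belongs to the set \eqref{eq:cut}, so validity is preserved. A valid ellipsoid has between $(r/2)^d$ and $1$ times the initial volume. By \eqref{eq:vol}, there can be at most $8d(d+1)\ln(2/r)\le I$ cuts.
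\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:list}}]
Take two listed actions $y$ and $x$, with $x$ inserted later, and let $\delta=y-x$. Let $c$ be an admissible proxy that made $x$ a challenger. Subtracting the two defining inequalities gives $c'\delta>\epsilon/2$. By the Cauchy--Schwarz inequality,
\[
\epsilon/2<|\hat c'\delta|+2\sqrt d\,\|\delta\|_W .
\]
The pair is not informative, so there are two cases. If $\|\delta\|_W<\eta$, then $|\hat c'\delta|>\epsilon/4$. If $\|\delta\|_W<4d|\hat c'\delta|$, then $(1+8d^{3/2})|\hat c'\delta|>\epsilon/2$. In both cases $|\hat c'\delta|>\epsilon/(18d^{3/2})$.

The numbers $\hat c'y_i$ lie in an interval of length $2$, since $\|\hat c\|\le2$ and $\X$ has diameter at most $1$. Hence $n\le1+36d^{3/2}/\epsilon\le N$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sample}}]
There are at most $2n$ dyadic intervals, and the ellipsoid method makes at most $I$ cuts, so the operation count is polynomial. For the probability bound, we first show that a correct guess puts $c_0$ close to $c^\star$ in the norm of $H$. We then analyze the Gaussian centered at $c^\star$ and move its center to $c_0$.

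\textbf{Step 1: the guess.} Let $f_i={c^\star}'(y_i-y_1)+\epsilon/2$. This sequence is nondecreasing, and
\[
1\le 2f_i/\epsilon\le3/\epsilon<(1+1/L)^J .
\]
So there is a nondecreasing sequence $t_i\in\{0,\dots,J-1\}$ for which
\begin{equation}\label{eq:guess}
a_i\le f_i<(1+1/L)a_i\qquad\text{for all }i .
\end{equation}
The procedure obtains this sequence if, for each $u$, its $u$-th draw equals $|\{i:t_i<u\}|$. That event has probability $(n+1)^{-(J-1)}\ge2^{-JL}$. We condition on it from now on.

\textbf{Step 2: the fit.} The quantity ${c^\star}'z_i-b_i$ equals $f_i/a_i-1$ at the first index of a run, and $(f_i-f_{i-1})/a_i$ at the others. These terms are nonnegative and telescope. By \eqref{eq:guess}, every run $P$ satisfies
\begin{equation}\label{eq:tv}
\sum_{i\in P}|{c^\star}'z_i-b_i|\le1/L .
\end{equation}
Since $\|z_i\|\le2/\epsilon$, moving $c^\star$ by at most $r$ changes this sum by at most $2rN/\epsilon=1/L$. As $E$ is valid, $\mathcal K$ contains the ball of radius $r$ around $c^\star$.

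Whenever the current center of the ellipsoid method is outside $\mathcal K$, the negative of a subgradient of a violated constraint gives a cut that retains $\mathcal K$. All these ellipsoids are valid. By Lemma~\ref{lem:cuts}, a point $c_0\in\mathcal K$ is found within $I$ cuts.

Let $h=c^\star-c_0$. Both points lie in $E$, so $h'W^{-1}h\le4$. By \eqref{eq:tv} and the definition of $\mathcal K$, we have $\sum_{i\in P}|h'z_i|\le3/L$ for every run. The dyadic intervals of one length in one run are disjoint, so together they contribute at most $9/L^2$ to $\sum_Q(h'z_Q)^2$. There are at most $J$ runs and, since $n<2^L$, at most $L$ lengths. Therefore
\begin{equation}\label{eq:shift}
h'Hh\le4+9J/L .
\end{equation}

\textbf{Step 3: perturbing the true cost.} Let $\Sigma=H^{-1}/(4L^2)$ and $g\sim\mathcal N(0,\Sigma)$. The vector $u_i=(y_i-y_1)/a_i$ is the sum of the $z_j$ over the prefix of the run that ends at $i$. This prefix is a disjoint union of at most $L$ dyadic intervals. By Cauchy--Schwarz, $(\xi'u_i)^2\le L\,\xi'H\xi$ for all $\xi$, which means $u_i'H^{-1}u_i\le L$. Thus $g'u_i$ has variance at most $1/(4L)$. As $L\ge2$,
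\[
\mathbb P\bigl(\max_i|g'u_i|>1\bigr)\le2\cdot2^Le^{-2L}\le1/4 .
\]
Also $\mathbb E[g'Hg]=d/(4L^2)$, so $\mathbb P(g'Hg>d)\le1/4$.

The event that $\max_i|g'u_i|\le1$ and $g'Hg\le d$ therefore has probability at least $1/2$. It is invariant under $g\mapsto-g$, so with probability at least $1/4$ it holds together with $g'v\le0$. In that case
\[
\|c^\star+g-\hat c\|_{W^{-1}}\le1+\sqrt d\le2\sqrt d,\qquad
(c^\star+g)'(y_i-y_1)\ge f_i-\epsilon/2-a_i\ge-\epsilon/2 .
\]
Let $G$ be the set of admissible $c$ with $c'v\le{c^\star}'v$, and let $\mathbb P_\star=\mathcal N(c^\star,\Sigma)$. We have shown that $\mathbb P_\star(G)\ge1/4$.

\textbf{Step 4: moving the center.} Let $\mathbb P_0=\mathcal N(c_0,\Sigma)$. Under $\mathbb P_0$, the likelihood ratio $d\mathbb P_\star/d\mathbb P_0$ has second moment $\exp(h'\Sigma^{-1}h)$. By Cauchy--Schwarz, \eqref{eq:shift} and $J\ge3L$,
\[
\frac1{16}\le\mathbb P_\star(G)^2\le\mathbb P_0(G)\,e^{16L^2+36JL}\le\mathbb P_0(G)\,e^{42JL}.
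\]
Combining this with Step 1, the procedure returns a point of $G$ with probability at least $2^{-JL}e^{-42JL}/16\ge e^{-50JL}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Call each execution of line 2 of \texttt{Challengers} a \emph{round}.

\textbf{Step 1: number of rounds.} The initial ellipsoid is valid. Since the list is sorted, ${c^\star}'(y_j-y_i)\ge0$ whenever $i<j$. By Lemma~\ref{lem:cuts}, every ellipsoid is valid and there are at most $I$ cuts. At the start of a round, $\|\hat c\|\le2$ and the list contains no informative pair. By Lemma~\ref{lem:list}, its length is at most $N$. Each round either halts or adds an action, and the list is shortened only after a cut. Hence there are at most $N(I+1)$ rounds.

\textbf{Step 2: regret.} Condition on the history before a round in which the incumbent has regret above $\epsilon$. Apply Lemma~\ref{lem:sample} with $v=x^\star-y_1$. Each call independently has probability at least $p$ of returning an admissible $c$ with
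\[
c'(\psi(c)-y_1)\le c'(x^\star-y_1)\le{c^\star}'(x^\star-y_1)<-\epsilon .
\]
The algorithm thus halts in this round with probability at most $(1-p)^T\le1/(100N(I+1))$. A union bound over the rounds shows that the output has regret above $\epsilon$ with probability at most $0.01$.

\textbf{Step 3: complexity.} Each insertion uses at most $L$ comparisons. The total is at most $LN(I+1)=O(d^{7/2}\epsilon^{-1}\ln^2(d/\epsilon))$. The running time is $T\cdot\mathrm{poly}(d/\epsilon)=\exp(O(JL))$, and $JL=O(\ln(1/\epsilon)\ln^2(d/\epsilon))$.

\textbf{Step 4: the combinatorial setting.} Divide the actions by $\sqrt d$ and the true cost by $B\sqrt d$. This gives a normalized instance with the same comparisons, in which every suboptimal action has regret at least $1/(dB)$. Taking $\epsilon=1/(2dB)$ completes the proof.
\end{proof}

\end{document}
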